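# A SHORT PROOF OF THE BIAS AND VARIANCE EXPANSIONS IN WEIGHTED NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

Key Words and Phrases: equivalent kernel; fixed design; Gasser–Müller estimator; local least squares; Nadaraya–Watson estimator.

## ABSTRACT

Delicado and del Río (1997) gave the asymptotic bias and variance of weighted Nadaraya–Watson, Gasser–Müller and local polynomial estimators at an interior point of a regular fixed design. We treat all three by one Riemann sum and one least squares identity, without expanding a quotient or an inverse matrix. We keep their conditions on the kernel, the regression curve and the bandwidth ($h\to0$, $nh\to\infty$), and need only one continuous derivative of the weight and the design density. For local polynomials of even degree $p$, their bias formula needs an additional remainder $O(h^p/n)$. It holds as printed if $nh^2\to\infty$, and has a counterexample for every other admissible bandwidth sequence.

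## 1. INTRODUCTION

A weight function can be inserted in the Nadaraya–Watson (NW), Gasser–Müller (GM) and local polynomial (LP) smoothers. The main result of Delicado and del Río (1997), in their Propositions 1, 2 and 4, determines its effect on the asymptotic bias and shows that the asymptotic variance is unchanged. Weighted LP estimators were studied further by Einbeck and Augustin (2009).

Delicado and del Río use three lemmas and a separate calculation for each smoother. The delicate case is the bias for even degree. There they follow Ruppert and Wand (1994): the inverse of a moment matrix is expanded to first order in $h$, and matrix identities quoted from that paper reduce the resulting products. The inverse is also expanded in Fan and Gijbels (1996) and, for fixed designs, in Benhenni and Degras (2011).

Our proof removes this step. Each estimator has coefficients of the form (mass) × (polynomial). To first order, the weight and the design multiply the kernel by a linear function. For even degree, this multiplication *does not change the polynomial*, so there is no correction to compute.

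Several ingredients are known. Fan and Gijbels (1996) view NW and GM as local constant fits. The factorization of the LP coefficients and their convergence to a kernel appear in Müller (1987). Berlinet (1993) describes higher order kernels through a reproducing property. Combining polynomial reproduction with Taylor's formula is standard; see Tsybakov (2009, Sec. 1.6), where it bounds the bias. Sidorenko and Riedel (1993, Theorem 5) give a related exact result on linear weightings for symmetric designs. Our contribution is to use the invariance above to obtain the exact constants, in one argument for all three estimators. No result of these works is assumed.

Sections 2, 3 and 4 state the results for NW, GM and LP estimators, with Propositions 1–4 numbered as in the original paper. Proposition 5 shows that its even degree formula must be corrected. The proofs are in the Appendix.

The observations are $Y_i=g(t_i)+e_i$, $i=1,\dots,n$, with uncorrelated centered errors of variance $\sigma^2(t_i)$. The design is given by $\int_0^{t_i}f=(i-1)/(n-1)$. The following conditions are in force throughout.

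- The point $t\in(0,1)$ is fixed, $h\to0$ and $nh\to\infty$.
- The density $f\in C^1[0,1]$ is positive, the weight $w\in C^1[0,1]$ is nonnegative with $w(t)>0$, and $\sigma^2$ is continuous.
- The kernel $K$ is a symmetric density, Lipschitz on $[-1,1]$ and zero elsewhere. It may jump at $\pm1$.

By the mean value theorem, uniformly in $i$,
$$t_{i+1}-t_i=\frac1{nf(t_i)}+O(n^{-2}).\tag{1}$$
Propositions 1–4 use only (1) and $t_1\to0$, $t_n\to1$, so they also cover the other usual quantile conventions. We write $K_h(z)=K(z/h)/h$, $\mu_j(L)=\int u^jL(u)\,du$ and $V(L)=\int L^2(u)\,du$.

## 2. WEIGHTED NW ESTIMATORS

The first smoother is
$$\hat g_1(t,w)=\frac{\sum_i w(t_i)K_h(t-t_i)Y_i}{\sum_i w(t_i)K_h(t-t_i)}.$$

**Proposition 1.** *Under the conditions of Section 1, if $g\in C^2[0,1]$, then*
$$E(\hat g_1(t,w))=g(t)+\frac{h^2}2\mu_2(K)\left(g''(t)+2g'(t)\frac{(wf)'(t)}{(wf)(t)}\right)+o(h^2)+O\!\left(\frac1n\right),$$
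$$\operatorname{Var}(\hat g_1(t,w))=\frac{V(K)\sigma^2(t)}{nhf(t)}+o\!\left(\frac1{nh}\right).$$

REMARK: The original statement has the larger remainder $O(1/(nh))$ in the mean. Here and below, it also requires $w,f\in C^2$ and $\sigma^2\in C^1$.

## 3. WEIGHTED GM ESTIMATORS

Choose $s_0=0$, $s_n=1$ and $s_i\in[t_i,t_{i+1}]$ for $0<i<n$, and put
$$\hat g_2(t,w)=\frac{\sum_iY_i\int_{s_{i-1}}^{s_i}w(x)K_h(t-x)\,dx}{\int_0^1w(x)K_h(t-x)\,dx}.$$

**Proposition 2.** *Under the hypotheses of Proposition 1, for any choice of the $s_i$,*
$$E(\hat g_2(t,w))=g(t)+\frac{h^2}2\mu_2(K)\left(g''(t)+2g'(t)\frac{w'(t)}{w(t)}\right)+o(h^2)+O\!\left(\frac1n\right).$$
*For the midpoints $s_i=(t_i+t_{i+1})/2$,*
$$\operatorname{Var}(\hat g_2(t,w))=\frac{V(K)\sigma^2(t)}{nhf(t)}+o\!\left(\frac1{nh}\right).$$

Comparing the two propositions gives the link between the families at once.

**Proposition 3.** *Under the same hypotheses and with midpoints, $\hat g_1(t,w)$ and $\hat g_2(t,wf)$ have the same $h^2$ term in the bias and the same $(nh)^{-1}$ term in the variance. So do $\hat g_2(t,w)$ and $\hat g_1(t,w/f)$.*

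## 4. WEIGHTED LOCAL POLYNOMIAL ESTIMATORS

Let $\Pi_p$ be the space of polynomials of degree at most $p$. Put $\hat g_3(t;p)=\hat P(0)$, where $\hat P$ minimizes
$$\sum_i\left\{Y_i-P\!\left(\frac{t_i-t}h\right)\right\}^2w(t_i)K_h(t_i-t),\qquad P\in\Pi_p.$$

Since $\int PQK$ is an inner product on $\Pi_p$, there is a unique $q\in\Pi_p$ with
$$\int qPK=P(0)\qquad\text{for all }P\in\Pi_p.$$
Define $K_{(p)}=qK$. Solving for $q$ by Cramer's rule gives the quotient of determinants by which Delicado and del Río define this kernel. By uniqueness and the symmetry of $K$, the polynomial $q$ is even. Hence the moments $\nu_j=\mu_j(K_{(p)})$ satisfy
$$\nu_0=1,\qquad \nu_j=0\quad\text{if }1\le j\le p\text{ or }j\text{ is odd}.\tag{2}$$

**Proposition 4.** *Under the conditions of Section 1, let $g\in C^{p+2}[0,1]$. If $p$ is odd,*
$$E(\hat g_3(t;p))=g(t)+h^{p+1}\frac{g^{(p+1)}(t)}{(p+1)!}\nu_{p+1}+o(h^{p+1}).$$
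*If $p$ is even,*
$$E(\hat g_3(t;p))=g(t)+h^{p+2}\left\{\frac{g^{(p+1)}(t)}{(p+1)!}\frac{(wf)'(t)}{(wf)(t)}+\frac{g^{(p+2)}(t)}{(p+2)!}\right\}\nu_{p+2}+o(h^{p+2})+O\!\left(\frac{h^p}n\right).$$
*For every $p$,*
$$\operatorname{Var}(\hat g_3(t;p))=\frac{V(K_{(p)})\sigma^2(t)}{nhf(t)}+o\!\left(\frac1{nh}\right).$$

The original statement omits $O(h^p/n)$. This term is absorbed by $o(h^{p+2})$ when $nh^2\to\infty$. Without that condition, the original statement is false.

**Proposition 5.** *Let $p$ be even, $w=f=1$, $K=1/2$ on $[-1,1]$ and $g(x)=x^{p+1}$, so that the $h^{p+2}$ term above vanishes. If $h\to0$ and $nh\to\infty$ but $nh^2\not\to\infty$, then at some $t\in(0,1)$ the bias of $\hat g_3(t;p)$ is not $o(h^{p+2})$.*

REMARKS:

1) The term is lost in display (2) of the original paper, where a discretization error is absorbed into $o(h^{r+1})$. Benhenni and Degras (2011) assume $nh^2\to\infty$ in the unweighted case. The condition holds at the usual optimal bandwidth rates.

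2) Continuous kernels give counterexamples too. Keep $w=f=1$ and take $p=0$, $g(x)=x$, $K(u)=\frac34(1-u^2)_+$ and $t=1/3$. Let $n\equiv2\pmod3$ and $h=H/(n-1)$, with $H=\lceil\log n\rceil$. For $x_j=j-1/3$, $-H<j\le H$, one finds
$$\sum_j x_j(1-x_j^2/H^2)=\frac2{27H},\qquad \sum_j(1-x_j^2/H^2)\sim\frac{4H}3.$$
The bias is therefore asymptotic to $1/(18nH^2)$, which is of larger order than $h^2$.

## APPENDIX: PROOFS

Take $n$ large, and put
$$N=nh,\qquad u_i=\frac{t_i-t}h,\qquad J_i=\left[\frac{s_{i-1}-t}h,\frac{s_i-t}h\right].$$
For GM, let $\rho=w$ and $p=0$. For LP, which includes NW as the case $p=0$, let $\rho=wf$ and let the $s_i$ be the midpoints. With $\lambda=\rho'(t)/\rho(t)$, define
$$\kappa(u)=K(u)\frac{\rho(t+hu)}{\rho(t)}=K(u)\{1+\lambda hu+o(h)\}\tag{3}$$
on $[-1,1]$, where the remainder is uniform, and $\kappa=0$ elsewhere. Introduce the masses
$$m_i=\frac{\kappa(u_i)}{Nf(t_i)}\quad\text{(LP)},\qquad m_i=\int_{J_i}\kappa\quad\text{(GM)}.$$
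They are proportional to the weights defining the estimators. Thus **each estimator is $\hat g=\hat P(0)$, where $\hat P$ minimizes $\sum m_i\{Y_i-P(u_i)\}^2$ over $\Pi_p$.**

Sums over $i$ will be restricted to the cells $J_i$ that meet $[-1,1]$, since the other masses vanish. By (1) there are $O(N)$ such cells, each has length $O(1/N)$, and $u_i\in J_i\subset[-2,2]$. The symbol $\varepsilon_n$ stands for any quantity of the form $o(h)+O(1/N)$.

**Lemma 1.** *For each fixed polynomial $P$,*
$$\sum m_iP(u_i)=\int P(u)(1+\lambda hu)K(u)\,du+\varepsilon_n.\tag{4}$$
*If the $s_i$ are the midpoints, then also*
$$N\sum m_i^2P(u_i)\longrightarrow\frac1{f(t)}\int PK^2.\tag{5}$$

**Proof.** Since $P$ varies by $O(1/N)$ on each cell,
$$\sum P(u_i)\int_{J_i}\kappa=\int P\kappa+O(1/N).$$
Together with (3), this proves (4) for the masses $\int_{J_i}\kappa$, with either choice of $\rho$.

For midpoints, (1) gives $|J_i|=1/(Nf(t_i))+O(N^{-2})$. On $[-1,1]$ the function $\kappa$ is bounded and Lipschitz, uniformly in $n$, so
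$$\int_{J_i}\kappa=\frac{\kappa(u_i)}{Nf(t_i)}+O(N^{-2})\qquad\text{if }J_i\subset[-1,1].$$
At most two cells remain, and on them both kinds of mass are $O(1/N)$. The absolute differences between the two kinds therefore sum to $O(1/N)$, which proves (4) for LP.

For either kind, the same estimates give $Nm_i^2=|J_i|\{K^2(u_i)/f(t)+o(1)\}$ uniformly on the inner cells, and $Nm_i^2=O(1/N)$ on the remaining ones. So the left side of (5) is, up to $o(1)$, a Riemann sum for the right side. □

**Lemma 2.** *For large $n$ the fit is unique, and $\hat g=\sum m_iq_n(u_i)Y_i$ with nonrandom $q_n\in\Pi_p$ converging to $q$. The moments $A_j=\sum m_iq_n(u_i)u_i^j$ equal $\nu_j$ for $j\le p$ and tend to $\nu_j$ for every $j$. If $p$ is even, then*
$$A_{p+1}=\lambda h\nu_{p+2}+\varepsilon_n.$$

**Proof.** Write $\langle P,Q\rangle_n=\sum m_iP(u_i)Q(u_i)$, and let $\|P\|$ be the largest absolute value of a coefficient of $P$. By (4), $\langle P,Q\rangle_n\to\int PQK$. As $\Pi_p$ is finite dimensional, there is $c>0$ such that $\langle P,P\rangle_n\ge c\|P\|^2$ on $\Pi_p$ for all large $n$.

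Hence the fit is unique, and there is $q_n\in\Pi_p$ with $\langle q_n,P\rangle_n=P(0)$ on $\Pi_p$. In particular $A_j=\nu_j$ for $j\le p$. Least squares residuals are orthogonal to $q_n$, so
$$\hat g=\langle q_n,\hat P\rangle_n=\sum m_iq_n(u_i)Y_i.$$

Now (4), applied to $u^jq(u)$, says that
$$\langle q,u^j\rangle_n=\nu_j+\lambda h\nu_{j+1}+\varepsilon_n\qquad(j\ge0).\tag{6}$$
Thus $R=q-q_n$ satisfies $\langle R,u^j\rangle_n=\lambda h\nu_{j+1}+\varepsilon_n$ for $j\le p$. From
$$c\|R\|^2\le\langle R,R\rangle_n\le\|R\|\sum_{j=0}^p|\langle R,u^j\rangle_n|$$
and (2), we obtain
$$c\|R\|\le h|\lambda\nu_{p+1}|+\varepsilon_n.$$
So $\|R\|\to0$. If $p$ is even, then $\nu_{p+1}=0$, and hence $\|R\|=\varepsilon_n$. Since $A_j=\langle q,u^j\rangle_n+O(\|R\|)$, the remaining claims follow from (6). □

**Proof of Propositions 1, 2 and 4.**

Let $\gamma_j=g^{(j)}(t)/j!$. Taylor's formula gives $g(t_i)=\sum_{j=0}^{p+2}\gamma_jh^ju_i^j+o(h^{p+2})$, uniformly in the indices considered. Also $\sum m_i|q_n(u_i)|=O(1)$, because $q_n\to q$ and $\sum m_i\to1$. By Lemma 2 and (2),
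$$E(\hat g)-g(t)=\gamma_{p+1}h^{p+1}A_{p+1}+\gamma_{p+2}h^{p+2}A_{p+2}+o(h^{p+2}).$$
For odd $p$ this is $\gamma_{p+1}h^{p+1}\nu_{p+1}+o(h^{p+1})$. For even $p$ it is
$$h^{p+2}(\lambda\gamma_{p+1}+\gamma_{p+2})\nu_{p+2}+o(h^{p+2})+O(h^p/n).$$

For the variance, $q_n^2(u_i)\sigma^2(t_i)=q^2(u_i)\sigma^2(t)+o(1)$ uniformly. With midpoints, (5) for $P=q^2$ and $P=1$ gives
$$N\operatorname{Var}(\hat g)=N\sum m_i^2q_n^2(u_i)\sigma^2(t_i)\longrightarrow\frac{\sigma^2(t)}{f(t)}V(K_{(p)}).$$

The LP masses give Proposition 4. For $p=0$ we have $q=1$, so the LP masses give Proposition 1 and the GM masses give Proposition 2. □

**Proof of Proposition 5.**

Here Taylor's formula is exact, and the bias is $h^{p+1}A_{p+1}$. The design points in $[t-h,t+h]$ are equally spaced and have equal masses. They are symmetric about a point $t+hd$ that is a multiple of $1/(2(n-1))$. Hence
$$d=O(1/N),\qquad |d|\ge\frac{\delta_n(t)}{2N},\qquad\text{where }\delta_n(t)=\operatorname{dist}(2(n-1)t,\mathbb Z).$$

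Let $\pi_n$ be the monic polynomial of degree $p+1$ orthogonal to $\Pi_p$ for the masses $m_i$ placed at $u_i-d$. It is odd, by symmetry. Since $u^{p+1}-\pi_n(u-d)\in\Pi_p$,
$$A_{p+1}=\langle q_n,\,u^{p+1}-\pi_n(u-d)\rangle_n=-\pi_n(-d)=\pi_n(d).$$
By (4) and $d\to0$, the moments of these masses tend to those of $K$. So $\pi_n$ tends to the monic Legendre polynomial $\pi$ of degree $p+1$, whose zeros are simple. It follows that $A_{p+1}=d\{\pi'(0)+o(1)\}$ with $\pi'(0)\ne0$. For each $t$ and all large $n$, therefore,
$$\frac{|E(\hat g_3(t;p))-g(t)|}{h^{p+2}}\ge\frac{|\pi'(0)|}{4}\,\frac{\delta_n(t)}{nh^2}.$$
Choose a subsequence on which $nh^2$ is bounded. As $\int_0^1\delta_n(t)\,dt=1/4$, bounded convergence shows that, for some $t\in(0,1)$, $\delta_n(t)$ does not tend to zero along this subsequence. At that point the bias is not $o(h^{p+2})$. □
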